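# When the Best Uniform Approximation Is Monotone or Convex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p_n$ be the best uniform approximation of degree at most $n$ to $f\in C^r[-1,1]$, and let $E_n$ be its error. If $p_n^{(r)}\ge0$ for all large $n$, then $\limsup n^{2r}E_n$ is at most a constant multiple of $\min f^{(r)}(\pm1)$. When $f^{(r)}>0$, the same condition with a smaller constant is sufficient. Both constants depend only on $r$. It is also shown that $p_n^{(r)}\to f^{(r)}$ uniformly if and only if the numbers $p_n^{(r)}(1)$ converge, and if and only if $E_n=o(n^{-2r})$. The proofs rest on two estimates valid for all continuous functions. One of them locates alternation points near an endpoint with no logarithmic loss.

**1. Introduction.** The problem studied here is to decide when the best uniform approximations to a monotone or convex function are themselves monotone or convex. Let $\mathcal P_n$ be the real polynomials of degree at most $n$, and let $\|\cdot\|$ be the maximum norm on $[-1,1]$. For a continuous $f$, write $p_n$ for its best approximation from $\mathcal P_n$ and $E_n=\|f-p_n\|$. Fix an integer $r\ge1$, and let $K_r$ be the set of polynomials with $p^{(r)}\ge0$ on $[-1,1]$. We call $f$ *$r$-hereditary* if $p_n\in K_r$ for all sufficiently large $n$.

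Lewis [10, Section 4] observed that when $p_n\in K_r$, the best approximation from $K_r\cap\mathcal P_n$ can be found by the ordinary Remes algorithm. He raised the problem of determining when this happens. Roulier [13] proved that $f$ is $r$-hereditary if $f\in C^{2r}[-1,1]$ and $f^{(r)}>0$. Hasson [6] and Leviatan [9] gave upper estimates for $f^{(r)}-p_n^{(r)}$. In the other direction, Roulier [14] and Passow and Roulier [12] showed that a positive lower bound on the $r$th divided differences of $f$ is not enough; see also Tzimbalario [15].

Our main goal is a necessary condition and a sufficient condition that agree up to a constant factor. For $f\in C^r[-1,1]$ set
$$\Lambda=\limsup_{n\to\infty}n^{2r}E_n,\qquad \mu=\min\{|f^{(r)}(-1)|,\ |f^{(r)}(1)|\}. \tag{1.1}$$
We prove that, when $f^{(r)}>0$ on $[-1,1]$,
$$\Lambda<\mu/B_r\quad\Longrightarrow\quad f\text{ is $r$-hereditary}\quad\Longrightarrow\quad \Lambda\le C_r\,\mu ,$$
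where $B_r$ and $C_r$ depend only on $r$. The second implication is the substantial one, and it does not need $f^{(r)}>0$. It shows, for instance, that a $C^2$ function whose best approximations are eventually convex must have a continuous third derivative in $(-1,1)$. We also prove that, for every continuous $f$ and every $n\ge r$,
$$E_n\le A_r\,n^{-2r}\sup_{l,m\ge n}|p_l^{(r)}(1)-p_m^{(r)}(1)| . \tag{1.2}$$
Thus the derivatives at one endpoint control the error on the whole interval.

The idea of attacking Lewis's problem through the position of the alternation points comes from [12] and [14], which use a theorem of Kadec [7]. Quantitative forms of that theorem can be found in [1] and [8]. Kadec's argument compares $p_n$ with $p_{n+1}$ and involves the factor $E_n/(E_n-E_{n+1})$, which may be of order $n$ for every $n$. Used directly, it costs a power of $\log n$ in the necessary condition and a factor $n$ in (1.2). The estimates for successive degrees cannot simply be added, because the differences $p_{m+1}-p_m$ may cancel.

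We avoid the loss by replacing $p_m$ with a best approximation under interpolation conditions, chosen so that all the $p_m$ miss them on the same side. This fixes the signs of the successive differences, and they can then be added.

Section 2 collects some facts on alternation. Section 3 locates alternation points near an endpoint, and Section 4 proves (1.2). The necessary and sufficient conditions are derived in Section 5. Section 6 contains examples.

**2. Alternation.** A $d$-dimensional subspace of $C[a,b]$ is a Haar space if none of its nonzero elements has $d$ distinct zeros. We use the following classical result throughout.

THEOREM 1 (CHEBYSHEV, HAAR). *Every $g\in C[a,b]$ has a unique best uniform approximation $u$ from a $d$-dimensional Haar space. There are $d+1$ points at which $g-u$ attains its maximum modulus with alternating signs.*

*Proof.* [4, Chapter 3].

A set of $m+2$ such points for $f-p_m$ is called an *alternant* of $p_m$. We say that $P$ *alternates positively* on $y_0<\dots<y_d$ if
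$$(-1)^{d-i}P(y_i)\ge0,\qquad i=0,\dots,d.$$
Write $[P]_j=P^{(j)}(1)/j!$ and $[P]_{-1}=0$. The Chebyshev polynomial of degree $k$ is denoted by $T_k$.

LEMMA 1. *Let $P\in\mathcal P_d$ alternate positively on $y_0<\dots<y_d\le1$.*

(i) *$P(x)\ge0$ for $x\ge y_d$.*

(ii) *$[P]_j\ge0$ and $[P]_{j-1}[P]_{j+1}\le[P]_j^2$ for all $j\ge0$.*

(iii) *If $P\ne0$, then $P$ has exact degree $d$, and $[P]_j>0$ for $1\le j\le d$.*

*Proof.* By Lagrange's formula, $P=\sum a_i\omega_i$ with $a_i\ge0$, where
$$\omega_i(x)=\prod_{l\ne i}\big((x-1)+(1-y_l)\big). \tag{2.1}$$
The numbers $1-y_l$ are nonnegative and at most one of them is zero. This gives everything except the quadratic inequality in (ii). If all $a_i>0$, then $P$ has $d$ real zeros, and that inequality follows from Newton's inequalities [5, Section 2.22]. The general case follows by taking limits.

For $m\ge r$ set
$$U_m=\{u\in\mathcal P_m:[u]_r=0\}.$$
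If a nonzero $u\in\mathcal P_m$ has $m$ distinct zeros in $[-1,1]$, then factoring it as in (2.1) shows that $[u]_r\ne0$. Hence $U_m$ is an $m$-dimensional Haar space on $[-1,1]$.

LEMMA 2. *Let $m\ge r$, and let $Q\in U_{m+1}$ alternate positively on points $y_0<\dots<y_m$ of $[-1,1]$. Then $[Q]_{r-1}\ge0\ge[Q]_{r+1}$.*

*Proof.* Fix $i$, put $\alpha_j=[\omega_i]_j$, and let
$$Q_i(x)=\big(\alpha_{r-1}+\alpha_r(1-x)\big)\,\omega_i(x).$$
Then $[Q_i]_j=\alpha_{r-1}\alpha_j-\alpha_r\alpha_{j-1}$. So $Q_i\in U_{m+1}$, and Lemma 1 applied to $\omega_i$ gives $[Q_i]_{r-1}\ge0\ge[Q_i]_{r+1}$.

The linear factor of $Q_i$ is positive at $y_i$, because $\alpha_r>0$ and, when $y_i=1$, also $\alpha_{r-1}>0$. Hence there are $a_i\ge0$ such that $Q-\sum a_iQ_i$ vanishes at $y_0,\dots,y_m$. Since $U_{m+1}$ is a Haar space, $Q=\sum a_iQ_i$, and the lemma follows.

**3. Alternation Points Near an Endpoint.** For individual degrees, alternants can be very irregularly distributed [11]. The next theorem shows that, before the error has been halved, they must visit an endpoint on the scale of the Chebyshev points. The example $f=T_{n+1}$ shows that the order $s^2/n^2$ cannot be improved for $s\ge2$.

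THEOREM 2. *Let $f$ be continuous on $[-1,1]$, and let $n\ge1$, $1\le s\le n+2$ and $E_n>0$. Set*
$$J=[-1,1]\cap[1-600s^2/n^2,\ 1].$$
*Then there is an $m\ge n$ with $E_m>E_n/2$ such that every alternant of $p_m$ has at least $s$ points in $J$.*

*Proof.* If $n<2s$, then $J=[-1,1]$ and we take $m=n$. So let $n\ge2s$, and scale $f$ so that $E_n=1$. Let $N$ be the least integer with $E_N\le1/2$. Assume, for a contradiction, that each $p_m$ with $n\le m<N$ has an alternant with fewer than $s$ points in $J$.

*Step 1: the interpolation conditions.* Put $L=1200$, $\gamma=\operatorname{arccosh}2L<8.5$ and $k=\lfloor n/(2s)\rfloor\ge n/(4s)$. Define
$$b=1-2\tanh^2\frac{\gamma}{2k},\qquad \tau(x)=T_k\Big(\frac{2x+1-b}{1+b}\Big).$$
Then $1-b\le\gamma^2/(2k^2)<600s^2/n^2$, so $[b,1]\subset J$. Also $|\tau|\le1$ on $[-1,b]$, and $\tau$ increases from $1$ to $2L$ on $[b,1]$.

Define $z_0\in(b,1)$ by $\tau(z_0)=L$. Let $z_0<z_1<\dots<z_s=1$ be equally spaced, and put $t_i=\tau(z_i)$. All zeros of $\tau$ lie in $(-1,b)$, so on $[z_0,1]$ the function $\tau'$ is nondecreasing and $\tau'/\tau$ is decreasing. Hence $\tau'(z_0)\le\tau'\le2\tau'(z_0)$ there, and
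$$L=t_0<\dots<t_s=2L,\qquad t_{i+1}-t_i\ge \frac{L}{2s}. \tag{3.1}$$

Call a polynomial $q$ *admissible* if
$$q(z_i)=f(z_i)+2(-1)^{i-1},\qquad i=1,\dots,s.$$
For admissible $q$ and $m\ge n$ we have
$$1\le(-1)^{i-1}(q-p_m)(z_i)\le3,\qquad i=1,\dots,s. \tag{3.2}$$
Let $\|\cdot\|_b$ be the maximum norm on $[-1,b]$. Let $Z(x)=\prod_{i=1}^s(z_i-x)$, which is positive on $[-1,z_0]$.

*Step 2: the signs.* Fix $m$ with $n\le m<N$, and put $d=m-s+1$. The admissible polynomials in $\mathcal P_m$ form a translate of $Z\mathcal P_{m-s}$, which is a $d$-dimensional Haar space on $[-1,b]$. Let $q_m$ minimize $\|f-q\|_b$ among them, and let $V_m$ be the minimum. By Theorem 1, $q_m-f$ takes the values $\pm V_m$ alternately at points $y_0<\dots<y_d$ of $[-1,b]$.

By (3.2), $D=q_m-p_m$ has $s-1$ distinct zeros between $z_1$ and $z_s$. Write $D=PR$, where $R$ is the monic polynomial of degree $s-1$ with these zeros and $0\ne P\in\mathcal P_d$.

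We claim that $V_m>E_m$. By assumption, an alternant of $p_m$ has $d+2$ consecutive points in $[-1,b]$. If $V_m\le E_m$, then at each of them $D=(f-p_m)-(f-q_m)$ either vanishes or has the sign of $f-p_m$. Since $R$ has constant sign on $[-1,b]$, one of $\pm P$ alternates positively on $d+2$ points. This contradicts Lemma 1(iii) and proves the claim.

It follows that $D(y_i)$ is nonzero and has the sign of $(q_m-f)(y_i)$. So $P$ has $d$ zeros in $(y_0,y_d)$ and no others. Therefore $D$ has no zero in $[y_d,z_1]$, and by (3.2) it is positive there. Consequently
$$(q_m-f)(y_i)=(-1)^{d-i}V_m,\qquad i=0,\dots,d. \tag{3.3}$$

Moreover, $|P|$ increases on $[b,1]$, and the $s$th difference of $R$ on $z_0,\dots,z_s$ is zero. Hence
$$0<D(z_0)\le|P(z_0)|\sum_{i=1}^s\binom si|R(z_i)|\le\sum_{i=1}^s\binom si|D(z_i)|\le3(2^s-1),$$
and so
$$-1\le(q_m-f)(z_0)\le3\cdot2^s-2. \tag{3.4}$$

*Step 3: the last degree.* Define $\rho\in\mathcal P_{s-1}$ by
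$$t_i^s\,\rho(t_i)=(f-p_N)(z_i)+2(-1)^{i-1},\qquad i=1,\dots,s.$$
Then $|\rho(t_i)|\le3L^{-s}$. For $|t|\le L$, Lagrange's formula and (3.1) give
$$|\rho(t)|\le\frac3{L^s}\sum_{i=1}^s\frac{(6s)^{s-1}}{(i-1)!\,(s-i)!}=\frac3{L^s}\,\frac{(12s)^{s-1}}{(s-1)!}\le\frac{3\cdot33^{s-1}}{L^s},$$
where we used $s^{s-1}/(s-1)!\le e^{s-1}$.

The polynomial $u=p_N+\tau^s\rho(\tau)$ is admissible and lies in $\mathcal P_N$. Let $q_N$ be whichever of $u$ and $q_{N-1}$ has the smaller error on $[-1,b]$, and call that error $V_N$. Then $V_n\ge V_{n+1}\ge\dots\ge V_N$. In either case, the bound on $\rho$ and (3.4) give
$$V_N\le\tfrac12+(33/L)^s,\qquad (q_N-f)(z_0)\ge-1-3\cdot33^{s-1}. \tag{3.5}$$

*Step 4: summation.* The polynomial
$$S=\tau^s\prod_{i=1}^s\frac{t_i-\tau}{3L}$$
has degree $2sk\le n$, is divisible by $Z$, and satisfies $\|S\|_b\le1$. By (3.1),
$$S(z_0)\ge \frac{L^s\,s!}{(6s)^s}\ge(L/17)^s.$$

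Let $n\le m<N$ and $\delta=V_m-V_{m+1}$. With $d$ and $y_i$ as in Step 2, (3.3) gives $(-1)^{d-i}(q_m-q_{m+1})(y_i)\ge\delta$. Thus $(q_m-q_{m+1}-\delta S)/Z$ belongs to $\mathcal P_d$ and alternates positively on $y_0,\dots,y_d$. By Lemma 1(i),
$$q_m(z_0)-q_{m+1}(z_0)\ge(V_m-V_{m+1})(L/17)^s .$$
Summing over $m$ and using (3.4) and (3.5), we obtain
$$(V_n-V_N)(L/17)^s\le3\cdot2^s+3\cdot33^{s-1}\le33^s.$$
Hence
$$1=E_n<V_n\le\tfrac12+(33/L)^s+(561/L)^s<1.$$
This contradiction completes the proof.

**4. Derivatives at an Endpoint.** We now use the same device with a single condition, imposed on the $r$th derivative. Letting $N\to\infty$ in the following theorem gives (1.2).

THEOREM 3. *There is a constant $A_r$, depending only on $r$, such that for every continuous $f$ and all $r\le n<N$,*
$$E_n-E_N\le A_r\,n^{-2r}\max_{n\le l,m\le N}|p_l^{(r)}(1)-p_m^{(r)}(1)|.$$

*Proof.* Choose $h^-$ and $h^+$ with $h^-<[p_m]_r<h^+$ for $n\le m\le N$. Put $H=h^+-h^-$ and
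$$t=[T_n]_r=\frac1{r!}\prod_{j=0}^{r-1}\frac{n^2-j^2}{2j+1}.$$

*Step 1: the signs.* For $n\le m\le N$, let $q_m^\pm$ minimize $\|f-q\|$ over all $q\in\mathcal P_m$ with $[q]_r=h^\pm$, and let $V_m^\pm$ be the minimum. Then
$$E_m<V_m^\pm\le E_m+H/t. \tag{4.1}$$
The first inequality holds because $p_m$ is unique. The second follows by adding a multiple of $T_n$ to $p_m$.

Since $U_m$ is a Haar space, $q_m^\pm-f$ attains its maximum modulus with alternating signs at points $y_0^\pm<\dots<y_m^\pm$. By (4.1), $q_m^\pm-p_m$ has the same signs at these points. By Lemma 1(iii), its sign at $y_m^\pm$ is that of $h^\pm-[p_m]_r$. Therefore
$$(q_m^\pm-f)(y_i^\pm)=\pm(-1)^{m-i}V_m^\pm,\qquad i=0,\dots,m. \tag{4.2}$$

Put $W_m=q_m^+-q_m^-$, so that $[W_m]_r=H$. By (4.2), $W_m$ alternates positively on the $y_i^+$ if $V_m^+\ge V_m^-$, and on the $y_i^-$ otherwise. Lemma 1(ii) gives
$$[W_m]_{r-1}\ge0,\qquad[W_m]_{r+1}\ge0,\qquad[W_m]_{r-1}[W_m]_{r+1}\le H^2. \tag{4.3}$$

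*Step 2: two comparison polynomials.* Let $k=\lfloor(n+1)/(r+1)\rfloor$, $\kappa=k^2/2$ and $\beta=(k^2-1)/6$. The polynomial $v=(1-T_k)/2$ maps $[-1,1]$ into $[0,1]$, and
$$v(x)=\kappa(1-x)\big(1-\beta(1-x)+\cdots\big).$$
Set
$$S_1=\frac1r\Big(v^{r-1}+(r-1)\frac\beta\kappa\,v^r\Big),\qquad S_2=v^{r+1}.$$
Both lie in $U_{n+1}$ and have norm at most $1$, and
$$|[S_1]_{r-1}|=\kappa^{r-1}/r,\qquad|[S_2]_{r+1}|=\kappa^{r+1}.$$

*Step 3: summation.* Let $n\le m<N$. For either choice of sign, put $Q=\pm(q_m^\pm-q_{m+1}^\pm)$ and $\delta=V_m^\pm-V_{m+1}^\pm\ge0$. Then $Q\in U_{m+1}$, and $(-1)^{m-i}Q(y_i^\pm)\ge\delta$ by (4.2). So Lemma 2 applies to $Q+\delta S_j$ and to $Q-\delta S_j$, $j=1,2$, and yields
$$[Q]_{r-1}\ge\delta\kappa^{r-1}/r,\qquad-[Q]_{r+1}\ge\delta\kappa^{r+1}.$$
Add these inequalities for the two signs, and write $G_m=V_m^++V_m^-$. The result is
$$[W_m]_{r-1}-[W_{m+1}]_{r-1}\ge\frac{\kappa^{r-1}}r\,(G_m-G_{m+1}),$$
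$$[W_{m+1}]_{r+1}-[W_m]_{r+1}\ge\kappa^{r+1}(G_m-G_{m+1}).$$
Sum the first over the degrees from $m$ to $N-1$, and the second over those from $n$ to $m-1$. By (4.3),
$$(G_n-G_m)(G_m-G_N)\le\epsilon^2\quad\text{for }n\le m\le N,\qquad\text{where }\epsilon=\sqrt r\,H\kappa^{-r}. \tag{4.4}$$

*Step 4: conclusion.* Let $m\le N$ be the largest index with $G_n-G_m\le\epsilon$. By (4.1),
$$E_n-E_m\le\epsilon/2+H/t.$$
If $m<N$, then (4.4) gives $G_{m+1}-G_N\le\epsilon$, and so
$$E_{m+1}-E_N\le\epsilon/2+H/t.$$
In that case it remains to bound the single step $\delta=E_m-E_{m+1}$. For a suitable sign, $\pm(p_{m+1}-p_m)-\delta T_n$ alternates positively on an alternant of $p_m$. Lemma 1(ii) then gives $\delta t\le H$.

In all cases, therefore,
$$E_n-E_N\le H\big(\sqrt r\,\kappa^{-r}+3/t\big).$$
For $n\ge r$, both $\kappa^r$ and $t$ are at least $n^{2r}$ times a positive constant depending only on $r$. Letting $h^+$ and $h^-$ tend to the maximum and minimum of the numbers $[p_m]_r$ completes the proof.

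**5. Necessary and Sufficient Conditions.** We begin with a necessary condition that holds at finite degree and assumes no smoothness.

THEOREM 4. *Let $f$ be continuous and $n\ge r$. Let $J$ be the set of points of $[-1,1]$ within $600(r+2)^2/n^2$ of one chosen endpoint. If*
$$E_n>2\min_{u\in\mathcal P_{r-1}}\max_{x\in J}|f(x)-u(x)|, \tag{5.1}$$
*then there is an $m\ge n$ with $E_m>E_n/2$ such that $p_m^{(r)}$ takes both signs on $J$.*

*Proof.* By reflection we may suppose that the endpoint is $1$. Take $m$ from Theorem 2 with $s=r+2$, and let $u$ attain the minimum in (5.1). Then $|f-u|<E_m$ on $J$. So $p_m-u=(f-u)-(f-p_m)$ has strictly alternating signs at $r+2$ points of $J$.

Its $r$th divided differences on the first $r+1$ and on the last $r+1$ of these points are therefore nonzero and of opposite signs. Each is a value of $p_m^{(r)}/r!$ on $J$, which proves the theorem.

For sufficiency we need a direct estimate, obtained by Bernstein's dyadic method. Recall $\Lambda$ and $\mu$ from (1.1).

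LEMMA 3. *Let $f\in C^r[-1,1]$ and $\Lambda<\infty$. Then $p_n^{(r)}\to f^{(r)}$ uniformly on compact subsets of $(-1,1)$, and*
$$\limsup_{n\to\infty}\|f^{(r)}-p_n^{(r)}\|\le B_r\Lambda,$$
*where $B_r>0$ depends only on $r$.*

*Proof.* Bernstein's inequality for higher derivatives [3, Section 5.2] states that
$$|P^{(i)}(x)|\le b_i\,m^i(1-x^2)^{-i/2}\|P\|,\qquad P\in\mathcal P_m,\quad|x|<1,$$
with $b_i$ depending only on $i$.

Fix $\lambda>\Lambda$. For large $n$, the $j$th term of the series
$$f-p_n=\sum_{j\ge0}\big(p_{2^{j+1}n}-p_{2^jn}\big)$$
has norm at most $2\lambda(2^jn)^{-2r}$. So the series may be differentiated $r$ times in $(-1,1)$, and with $M=2^{r+2}b_r$,
$$|f^{(r)}(x)-p_n^{(r)}(x)|\le M\lambda\big(n\sqrt{1-x^2}\big)^{-r}. \tag{5.2}$$
This proves the first assertion.

Now let $\epsilon>0$, and fix a polynomial $u$ with $\|f^{(r)}-u\|<\epsilon$. Put $a=(1-n^{-2})^{1/2}$. By (5.2), $|p_n^{(r)}-u|\le M\lambda+\epsilon$ on $[-a,a]$. Chebyshev's inequality [3, Section 5.1] states that
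$$\|P\|\le T_n(1/a)\max_{[-a,a]}|P|,\qquad P\in\mathcal P_n.$$
Here $T_n(1/a)=\cosh(n\operatorname{artanh}(1/n))<2$ for $n\ge2$. Hence $\|f^{(r)}-p_n^{(r)}\|\le2M\lambda+3\epsilon$ for large $n$, and the lemma follows with $B_r=2M$.

We can now prove the main result.

THEOREM 5. *Let $f\in C^r[-1,1]$, and put $C_r=4\big(150(r+2)^2\big)^r/r!$.*

(i) *If $f$ is $r$-hereditary, then $\Lambda\le C_r\mu$.*

(ii) *If $f^{(r)}>0$ on $[-1,1]$ and $\Lambda<\mu/B_r$, then $f$ is $r$-hereditary.*

*Proof.* (i) For all large $n$, Theorem 4 shows that (5.1) fails at both endpoints. Interpolation at the $r$ Chebyshev nodes of $J$ then gives
$$E_n\le\frac4{r!}\Big(\frac{|J|}4\Big)^r\max_J|f^{(r)}|\le C_r\,n^{-2r}\max_J|f^{(r)}|. \tag{5.3}$$
As $n\to\infty$, $J$ shrinks to the chosen endpoint, and (i) follows.

(ii) Choose $\nu$ with $B_r\Lambda<\nu<\mu$, and then $a\in(0,1)$ such that $f^{(r)}(x)\ge\nu$ for $a\le|x|\le1$. For large $n$, the second assertion of Lemma 3 gives $p_n^{(r)}>0$ on this set, and the first gives $p_n^{(r)}>0$ on $[-a,a]$.

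Inequality (5.3) uses $f^{(r)}$ only on $J$. So a continuous $r$-hereditary function satisfies $E_n=O(n^{-2r})$ as soon as it is of class $C^r$ near one endpoint.

The next theorem gives exact characterizations, in which no constants appear.

THEOREM 6. *Let $f\in C^r[-1,1]$. The following are equivalent:*

(a) *$E_n=O(n^{-2r})$;*

(b) *the polynomials $p_n^{(r)}$ are uniformly bounded on $[-1,1]$;*

(c) *the numbers $p_n^{(r)}(1)$ are bounded;*

(d) *$f(x)+Ax^r$ is $r$-hereditary for some constant $A$.*

*The following are also equivalent:*

(a′) *$E_n=o(n^{-2r})$;*

(b′) *$p_n^{(r)}\to f^{(r)}$ uniformly on $[-1,1]$;*

(c′) *the numbers $p_n^{(r)}(1)$ have a finite limit;*

(d′) *$f+u$ is $r$-hereditary for every polynomial $u$ such that $(f+u)^{(r)}>0$ on $[-1,1]$.*

*Proof.* In each list, the first statement implies the second by Lemma 3. The second trivially implies the third, and the third implies the first by (1.2).

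Adding a polynomial to $f$ does not change $\Lambda$. So Theorem 5(ii) shows that (a) implies (d), with $A$ large, and that (a′) implies (d′). Theorem 5(i) shows that (d) implies (a).

Finally, assume (d′) and let $\epsilon>0$. By the Weierstrass theorem there is a polynomial $u$ with $0<(f+u)^{(r)}<\epsilon$ on $[-1,1]$. Theorem 5(i) gives $\Lambda\le C_r\epsilon$. Hence $\Lambda=0$, which is (a′).

Conditions (a) and (a′) can be read directly from $f$. Let $F(\theta)=f(\cos\theta)$. By Zygmund's theorem [16], (a) holds if and only if $F\in C^{2r-1}$ and
$$F^{(2r-1)}(\theta+h)-2F^{(2r-1)}(\theta)+F^{(2r-1)}(\theta-h)=O(h) \tag{5.4}$$
uniformly in $\theta$ as $h\to0^+$. Condition (a′) corresponds in the same way to $o(h)$. In particular, every $r$-hereditary function in $C^r[-1,1]$ has $2r-1$ continuous derivatives in $(-1,1)$.

**6. Examples.** Consider first $f(x)=x^2+|x|^\alpha$ with $\alpha>2$. This function is in $C^2[-1,1]$, and $f''\ge2$. Unless $\alpha$ is an even integer, $E_n$ has exact order $n^{-\alpha}$ [2]. By Theorem 5, the best approximations are eventually convex if and only if $\alpha\ge4$.

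For $2<\alpha<4$, Theorem 4 says more. There is a constant $C$ such that, for every large $n$, some $p_m$ with $n\le m\le Cn$ fails to be convex within $9600/n^2$ of the point $1$. So the singularity at the origin destroys convexity at an endpoint, where $f$ is analytic.

Next let $f(x)=x^{2r-1}|x|$. Here $F^{(2r-1)}$ is a Lipschitz function with a corner, so (5.4) holds with $O(h)$ but not with $o(h)$. Hence $0<\Lambda<\infty$. By Theorems 5 and 6, some functions $f+u$, with $u$ a polynomial and $(f+u)^{(r)}>0$, are $r$-hereditary and others are not. Thus smoothness alone cannot decide the critical case, and a comparison with the size of $f^{(r)}$, as in Theorem 5, is needed.

The results also apply to the computations in [10]. Examples 2 and 4 there are $|x|$ and $1-\sqrt{1-x}$, with $r=2$. Example 10 is $1-\sqrt{1-x^3}$, with $r=1$. Each of these functions is smooth near $-1$, while the corresponding $F$ is not differentiable. By the remark after Theorem 5, the constrained and unconstrained best approximations differ for infinitely many degrees. In Examples 5 and 6 of [10], $f$ is analytic and $f''>0$. There the constraint is active at degree five but can be dropped at all large degrees, as already follows from [13].

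We have not tried to optimize the constants, and Theorem 5 does not decide the range $\mu/B_r\le\Lambda\le C_r\mu$. If $f^{(r)}$ has zeros, the necessary condition remains valid, but no sufficient condition is claimed.
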